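# Sharp sup-norm bounds for least-squares estimators on arbitrary linear models, in regression with random design and heteroscedastic noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saumard proved that, on a linear model of dimension $D$ with a strongly localized basis, the least-squares estimator is within order $\sqrt{D\ln n/n}$ of the projection of the regression function in sup-norm. We treat arbitrary finite-dimensional models. Let $K$ be the supremum of the leverage function, $W$ the Gaussian width for the sup-norm, and $\Gamma$ a Lebesgue constant weighted by the leverage. If $K\ln n$ and $\Gamma$ are at most small multiples of $n$, the error is at most of order
$$\frac{W+\sqrt{K\ln n}}{\sqrt n}+\frac{\Gamma}{n},$$
and it admits a uniform first-order expansion with an explicit bias. Both terms and both conditions are sharp in general. Earlier bounds for general models have at least $K\sqrt D$ in place of $\Gamma$, whereas $\Gamma$ is within a logarithmic factor of $K$ in classical examples. We extend Saumard's theorem up to dimensions of order $n/\ln n$, and we treat trigonometric and Legendre models whenever $K\le cn/\ln n$. We also show that ordinary localization cannot replace strong localization: under it, the rate is guaranteed exactly up to dimension $\sqrt{n\ln n}$, and consistency exactly below $n^{2/3}$.

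**Keywords:** least-squares estimators, sup-norm, misspecified linear models, localized basis, leverage, Lebesgue constant.

## 1 Introduction

A least-squares estimator $s_n$ on a linear model $M$ estimates the projection $s_M$ of the regression function $s_*$. Its quadratic error is well understood, but several questions require a control of $\|s_n-s_M\|_\infty$. Simultaneous confidence bands are one example. Another is the study of the slope heuristics by Saumard [15] and Navarro and Saumard [12], where this control leads to sharp estimates of excess risks. In model selection the residual $s_*-s_M$ is typically assumed bounded, but not small. Its interaction with the random design is then the main difficulty.

Theorem 1 of [15] gives the rate $\sqrt{D\ln n/n}$ for bounded errors, under three restrictions: the model has a *strongly localized basis*, its dimension $D$ is at most of order $n/(\ln n)^2$, and a similar bound holds for a quantity involving the scales of the basis. Strong localization adds a condition on overlaps of supports to the localized bases of Birgé and Massart [4]. Huang [9] and Chen and Christensen [6] obtained sharp results for splines and wavelets, again through local structure. They bound the sup-norm operator norm of the *empirical* projection.

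Less is known for general models. Write $K=\sup\{\|s\|_\infty^2: s\in M,\ \|s\|_2\le 1\}$ and $B=\|s_*-s_M\|_\infty$. After the work of Newey [13] and de Jong [8], Belloni, Chernozhukov, Chetverikov and Kato [2, Lemma 4.2 and Theorem 4.3] proved, under regularity conditions, a bound made of the expected term $\sqrt{K\ln n/n}$ and a remainder of order
$$B\,\frac{K\sqrt{D\ln D}}{n}. \tag{1}$$
The recent nonasymptotic bound of Maran and Szepesvári [11, Theorem 2] has the same remainder up to logarithmic factors. When $K$ is of order $D$ and $B$ of order one, these results give the expected rate only up to $D\approx\sqrt n$.

Our aim is to find the correct form of this remainder. We replace (1) by $B\Gamma/n$, where $\Gamma\le K\sqrt D$ is a Lebesgue constant of the *population* projection, weighted by the leverage. We make no assumption on supports, on smoothness or on the empirical projection. The resulting theorem contains that of [15], with a wider range of dimensions. It also covers global bases: for trigonometric polynomials, the admissible dimension grows from $\sqrt n$ to $n/\ln n$. Lower bounds show that the term $B\Gamma/n$ comes from an actual bias of the estimator.

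Several ingredients are borrowed. The bias of order $D/n$ of a fixed linear contrast goes back to Mammen [10], and its leading term appears in Chang, Kuchibhotla and Rinaldo [5]. Niu, Garg, Dereziński and Liao [14] study this bias in Euclidean norm, with leave-one-out arguments and a lower bound. Martingale decompositions combined with rank-one updates are standard in random matrix theory [1]. The stability condition $K\ln n\le cn$ is that of Cohen, Davenport and Leviatan [7]. What we add is a control of the bias and of the nonlinear fluctuations in sup-norm, through an inequality in which the error bounds itself.

Section 2 fixes the framework and Section 3 explains the obstacle. Section 4 contains the main theorem, examples and lower bounds. Section 5 applies the theorem to the estimation of $s_*$. The main proofs are in Section 6.

## 2 Regression framework

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathcal X\times\mathbb R$ such that
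$$Y=s_*(X)+\eta,\qquad \mathbb E[\eta\mid X]=0 .$$
The conditional law of $\eta$ may depend on $X$. We write $P^X$ for the law of $X$, $\|\cdot\|_q$ for the norm of $L_q(P^X)$, and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$.

The model $M$ is a space of bounded measurable functions, of dimension $D\ge1$, on which $\|\cdot\|_2$ is a norm. The function $s_M$ is the orthogonal projection of $s_*$ onto $M$, and $s_n$ minimizes $\sum_i(Y_i-s(X_i))^2$ over $s\in M$. Put $r=s_*-s_M$. We use two assumptions.

**(Ar)** $|r(X)|\le B$ almost surely.

**(Asg)** $\mathbb E[e^{\lambda\eta}\mid X]\le e^{\lambda^2\sigma^2/2}$ almost surely, for all $\lambda\in\mathbb R$.

Assumption (Ab) of [15] reads $2|Y-s_M(X)|\le A_{1,M}$. By Hoeffding's lemma, it implies both of these with $B=\sigma=A_{1,M}/2$.

Fix an orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_D)^\top$ and use it to identify $M$ with $\mathbb R^D$. Then $\|\cdot\|_2$ is the Euclidean norm and $s(x)=\langle s,\varphi(x)\rangle$. The projection kernel and the leverage function,
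$$\kappa(x,y)=\langle\varphi(x),\varphi(y)\rangle,\qquad \Psi(x)=\kappa(x,x),$$
do not depend on the basis. Under our identification, the vector $\varphi(y)$ is the function $\kappa(\cdot,y)$.

For matrices, $\|\cdot\|$ is the spectral norm. The letter $C$ denotes absolute constants that may change from line to line.

## 3 The problem of convergence in sup-norm

Set
$$u_j=\varphi(X_j),\qquad G=\frac1n\sum_{j=1}^nu_ju_j^\top,\qquad Z_n=\frac1n\sum_{j=1}^n\big(Y_j-s_M(X_j)\big)u_j .$$
When $G$ is invertible, the normal equations give
$$s_n-s_M=G^{-1}Z_n=Z_n+(G^{-1}-I)Z_n. \tag{2}$$
The first term is a centered empirical mean. In the second, the noise can be handled conditionally on the design. This is not possible for the residual $r$, whose contribution depends on the same variables as $G$. The Cauchy–Schwarz inequality then gives (1).

We use instead the orthogonality of the fitted residuals to $M$ for the empirical measure. Each fitted residual is a leave-one-out residual multiplied by $1-h_j$, where $h_j$ is close to $\Psi(X_j)/n$. Taking expectations gives a formula for the bias whose outer kernel is $\kappa$, and not its empirical counterpart. The leading term is
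$$b_n(x)=-\frac1n\int\kappa(x,y)\,\Psi(y)\,r(y)\,dP^X(y). \tag{3}$$
Both the error in this approximation and the fluctuations depend on the size of the leave-one-out estimators. These are in turn close to $s_n$, which allows us to close the argument.

## 4 Results

### 4.1 Three indices of a linear model

Let $g$ be a standard Gaussian vector of $M$. Define
$$K=\sup_x\Psi(x),\qquad W=\mathbb E\|g\|_\infty,\qquad \Gamma=\sup_x\int|\kappa(x,y)|\,\Psi(y)\,dP^X(y).$$
We have $D=\int\Psi\,dP^X\le K$ and $\|s\|_\infty\le\sqrt K\|s\|_2$ on $M$. Under (Ar), $\|b_n\|_\infty\le B\Gamma/n$.

Let $\Lambda=\sup_x\int|\kappa(x,y)|\,dP^X(y)$ be the usual Lebesgue constant. Since $\|\kappa(x,\cdot)\|_2^2\le K$ and $\|\Psi\|_2^2\le KD$,
$$\Gamma\le K\min\{\Lambda,\sqrt D\}. \tag{4}$$

The width $W$ is usually at most of order $\sqrt{K\ln n}$. If a finite set $\mathcal N\subset\mathcal X$ satisfies $\|s\|_\infty\le2\max_{\mathcal N}|s|$ on $M$, the bound on Gaussian maxima gives
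$$W\le2\sqrt{2K\ln(2|\mathcal N|)}. \tag{5}$$
The basis is *localized* with constant $A$ if $\|\sum_k\beta_k\varphi_k\|_\infty\le A\sqrt D\max_k|\beta_k|$ for all $\beta$. In that case
$$K\le A^2D,\qquad W\le A\sqrt{2D\ln(2D)}. \tag{6}$$

### 4.2 A structural theorem

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Assume (Ar) and (Asg), let $t\ge\ln n$, and set*
$$\varepsilon=\sqrt{\frac{Kt}{n}}+\frac\Gamma n,\qquad \omega=\frac{W+\sqrt{Kt}}{\sqrt n},\qquad \rho=(\sigma+B)\,\omega+B\,\frac\Gamma n .$$
*If $\varepsilon\le c_0$, then with probability at least $1-e^{-t}$ the estimator $s_n$ is unique and*
$$\|s_n-s_M\|_\infty\le C_0\,\rho. \tag{7}$$
*On the same event,*
$$\|s_n-s_M-Z_n-b_n\|_\infty\le C_0\,\varepsilon\rho,\qquad \|Z_n\|_\infty\le C_0(\sigma+B)\,\omega. \tag{8}$$

By (4), the term $B\Gamma/n$ is never of larger order than (1). It is smaller by a factor of order at least $\sqrt D$ when $\Lambda$ is bounded. Taking $t=(\alpha\vee1)\ln n$ gives a convenient special case.

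**Corollary 2.** *Let $A,\alpha>0$. There are $c,L>0$, depending only on $A$ and $\alpha$, such that if (Ar) and (Asg) hold and*
$$W\le A\sqrt{K\ln n},\qquad \Gamma\le A\sqrt{nK\ln n},\qquad K\le c\,\frac n{\ln n},$$
*then*
$$\mathbb P\left(\|s_n-s_M\|_\infty>L(\sigma+B)\sqrt{\frac{K\ln n}{n}}\right)\le n^{-\alpha}. \tag{9}$$

Heavy-tailed noise is also allowed.

**Proposition 3.** *Replace (Asg) by $\mathbb E[\eta^2\mid X]\le\sigma^2$. Theorem 1 remains true after adding to each right-hand side in (7) and (8) a random variable $\Xi\ge0$ with*
$$\mathbb E\,\Xi\le4K\,\mathbb E\Big[|\eta|\,\mathbf 1\big\{|\eta|>\sigma\sqrt{n/(Kt)}\big\}\Big].$$

If $\nu>2$ and $K\le(n/t)^{1-2/\nu}$, this gives $\mathbb E\,\Xi\le4\sigma^{1-\nu}\,\mathbb E|\eta|^\nu\sqrt{Kt/n}$. A finite moment of order $\nu$ thus preserves the rate (7) in probability. This growth condition is the one used for the noise term in [6, Lemma 2.3].

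### 4.3 Examples and corollaries

We assume (Ar) and (Asg) throughout this subsection.

#### 4.3.1 Strongly localized bases

Assumption (Aslb) of [15] asks for a partition $(\Pi_i)_{i\le p}$ of $\{1,\dots,D\}$ and constants $r_M$, $A_c$ and $0<A_1\le\dots\le A_p$ such that
$$\sum_{i=1}^p\sqrt{A_i}\le r_M\sqrt D,\qquad \Big\|\sum_k\beta_k\varphi_k\Big\|_\infty\le r_M\sum_{i=1}^p\sqrt{A_i}\max_{k\in\Pi_i}|\beta_k|\quad\text{for all }\beta .$$
In addition, for $k\in\Pi_i$, the support of $\varphi_k$ must meet the supports of at most $A_c(A_j/A_i\vee1)$ functions $\varphi_l$ with $l\in\Pi_j$.

**Corollary 4.** *Under (Aslb), $\Gamma\le A_cr_M^3\sqrt{p^2A_pD}$. Given $A_+,\alpha>0$, there are $c,L>0$, depending only on $r_M,A_c,A_+,\alpha$, such that*
$$D\le c\,\frac{n}{\ln n},\qquad p^2A_p\le A_+\,n\ln n \tag{10}$$
*imply (9) with $D$ in place of $K$.*

**Proof.** Taking for $\beta$ a vector of signs supported on $\Pi_i$ gives $\sum_{k\in\Pi_i}|\varphi_k|\le r_M\sqrt{A_i}$. For $k\in\Pi_i$ and $l\in\Pi_j$,
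$$\int|\varphi_k|\varphi_l^2\,dP^X\le\|\varphi_k\|_\infty\wedge\|\varphi_l\|_\infty\le r_M\sqrt{A_i\wedge A_j},$$
and the integral vanishes when the supports are disjoint. Therefore
$$\Gamma\le A_cr_M^2\sum_{i,j}\sqrt{A_i}\Big(\frac{A_j}{A_i}\vee1\Big)\sqrt{A_i\wedge A_j}\le A_cr_M^2\sum_{i,j}\sqrt{A_pA_j}\le A_cr_M^3\,p\sqrt{A_pD}.$$
The basis is localized with constant $r_M^2$, so (6) and Corollary 2 apply. ∎

Theorem 1 of [15] requires $\max\{D,p^2A_p\}\le A_+n/(\ln n)^2$, which implies (10) for large $n$. The two constraints are thus relaxed by factors of order $\ln n$ and $(\ln n)^3$. For the Haar models of [15, Corollary 7], the admissible dimension grows from $n/(\ln n)^4$ to $n/\ln n$. For wavelets and a design density bounded above and below, see also [6].

#### 4.3.2 Trigonometric and algebraic polynomials

**Corollary 5.** *Inequality (9) holds in the following two cases, with $c$ and $L$ depending only on $\alpha$ and $P^X$.*

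*(a) $P^X$ has a positive Hölder continuous density on the circle, $M$ consists of the trigonometric polynomials of degree at most $m$, and $D=2m+1\le cn/\ln n$. Here $K$ is of order $D$.*

*(b) $P^X$ is uniform on $[-1,1]$, $M$ consists of the polynomials of degree less than $D$, and $D^2\le cn/\ln n$. Here $K=D^2$.*

**Proof.** By Bernstein's inequality for derivatives, (5) applies to a grid of $8D$ equally spaced angles, with $x=\cos\theta$ in case (b). It remains to bound $K$ and $\Gamma$.

(a) The orthonormal polynomials $\phi_l$ of $P^X$ are bounded on the unit circle by a constant $S$ independent of $l$ [17, Theorem 12.1.3]. The complexification of $M$ has orthonormal basis $(z^{-m}\phi_l)_{l<D}$. The Christoffel–Darboux formula [17, Theorem 11.4.2] then gives
$$|\kappa(x,y)|\le S^2\min\big\{D,\ 2|e^{ix}-e^{iy}|^{-1}\big\}.$$
Hence $K\le S^2D$, $\Lambda=O(\ln 2D)$ and $\Gamma=O(K\ln 2D)$.

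(b) The basis is $(\sqrt{2l+1}P_l)_{l<D}$, with $P_l$ the Legendre polynomials, so $K=D^2$. For $l\ge1$ we have $\sin\theta\,P_l(\cos\theta)^2\le2/(\pi l)$ [17, Theorem 7.3.3]. Thus $\Psi(\cos\theta)\le2D/\sin\theta$, and
$$\Gamma\le D\sup_x\int_0^\pi|\kappa(x,\cos\theta)|\,d\theta .$$
The two end intervals of length $1/D$ contribute at most $2D$ to the integral. By the Cauchy–Schwarz inequality, the rest contributes at most $\big(2K\int_{1/D}^{\pi-1/D}d\theta/\sin\theta\big)^{1/2}$. So $\Gamma\le CK\sqrt{\ln 2D}$.

In both cases $\Gamma=O(K\ln n)=O(\sqrt{nK\ln n})$, and Corollary 2 applies. ∎

For $B$ of order one, the remainder (1) limits these conclusions to dimensions of order $n^{1/2}$ in (a) and $n^{1/3}$ in (b). Case (b) also shows why the weight $\Psi$ matters: there $\Lambda$ is of order $\sqrt D$ [11, Theorem 13], so $\Gamma$ is much smaller than $K\Lambda$.

Symmetry can remove the bias altogether.

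**Proposition 6.** *Let $P^X$ be uniform on a torus, and let $M$ be any translation-invariant model of trigonometric polynomials. Then $K=D$, $b_n=0$, and Theorem 1 holds with $\Gamma$ replaced by $0$.*

### 4.4 Optimality

**Theorem 7.** *(i) Let $M$ and $P^X$ be arbitrary, let $s_*\in M$, and let $\eta\sim N(0,\sigma^2)$ be independent of $X$. If $t\ge\ln n$ and $\sqrt{Kt/n}\le c_0$, then*
$$\mathbb P\big(\|s_n-s_M\|_\infty\ge\sigma\omega/5\big)>e^{-t}.$$

*(ii) There is an absolute constant $c_1>0$ with the following property. For all $D\ge6$ and $1\le H\le\sqrt D$, there are a law $P^X$, a model of dimension $D$ and a function $s_*$ such that the model has a localized basis with constant $3$, and*
$$\|s_*\|_\infty\le1,\qquad s_M=0,\qquad HD/4\le\Gamma\le6HD .$$
*Moreover, if (Asg) holds with $\sigma\le1$ and $c_1^{-1}\sqrt{D\ln n/n}\le HD/n\le c_1$, then*
$$\mathbb P\Big(\|s_n-s_M\|_\infty\ge\frac{HD}{8n}\Big)\ge1-\frac1n .$$

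*(iii) Consider histograms on $D\ge2$ cells of equal probability, so that $K=D$. If $Kt>2n$, the set of least-squares estimators is unbounded with probability greater than $e^{-t}$.*

Thus $\omega$ is the correct order for every model, and the condition on $Kt/n$ is sharp up to its constant. The term $\Gamma/n$ is attained for every order of $\Gamma$ between $D$ and $D^{3/2}$, and consistency can fail when $\Gamma$ is of order $n$. This last optimality holds over classes of models and not for each model, as Proposition 6 shows.

**Corollary 8.** *Let $D=D_n$ satisfy $D\ln n/n\to0$. Consider all problems with $\sigma,B\le1$ whose model has a localized basis with constant $3$. Uniformly over them,*

- *$\|s_n-s_M\|_\infty=O_{\mathbb P}(\sqrt{D\ln n/n})$ if and only if $D=O(\sqrt{n\ln n})$;*
- *$\|s_n-s_M\|_\infty\to0$ in probability if and only if $D=o(n^{2/3})$.*

**Proof.** By (4) and (6), $\Gamma\le9D^{3/2}$, so Theorem 1 gives both sufficiency statements. Conversely, suppose that $D/\sqrt{n\ln n}\to\infty$ along a subsequence. Theorem 7(ii) eventually applies there with $H=\min\{\sqrt D,c_1n/D\}$. The error is then at least $\frac18\min\{D^{3/2}/n,c_1\}$ with probability tending to one. This gives both necessity statements. ∎

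The sufficiency statements are within logarithmic factors of what (1) gives. The necessity statements show that the theorem of [15] is false for merely localized bases.

## 5 Application to the estimation of the regression function

Take $B=\|s_*-s_M\|_\infty$ in Corollary 2. The triangle inequality gives a bound with leading constant close to one.

**Corollary 9.** *Under the assumptions of Corollary 2, with probability at least $1-n^{-\alpha}$,*
$$\|s_n-s_*\|_\infty\le\Big(1+L\sqrt{\frac{K\ln n}{n}}\Big)\|s_M-s_*\|_\infty+L\sigma\sqrt{\frac{K\ln n}{n}} .$$

Consider any sequence of models such that
$$K=O(D),\qquad W=O(\sqrt{D\ln 2D}),\qquad \Lambda=O(1),\qquad \inf_{s\in M}\|s-s_*\|_\infty=O(D^{-\beta/d}).$$
Recall that $\|s_M-s_*\|_\infty\le(1+\Lambda)\inf_{s\in M}\|s-s_*\|_\infty$. Choosing $D$ of order $(n/\ln n)^{d/(2\beta+d)}$, we obtain Stone's rate [16],
$$\|s_n-s_*\|_\infty=O_{\mathbb P}\big((\ln n/n)^{\beta/(2\beta+d)}\big),$$
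for every $\beta>0$. For splines and wavelets this is known from [6]. For general models, the remainder (1) is small enough only when $\beta\ge d/4$.

## 6 Proofs

Set
$$\tau=16t,\qquad\delta=2\sqrt{K\tau/n}.$$
Since $K\ge1$ and $t\ge\ln n$, a small enough $c_0$ ensures that
$$n\ge1000,\qquad\delta\le1/4,\qquad K/n\le\delta/100 .$$
The constants $C$ below do not depend on $c_0$. We decrease $c_0$ only once more, in Lemma 13.

The letter $N$ denotes either of the norms $\|\cdot\|_\infty$ and $\|\cdot\|_\tau$ on $M$. Put
$$\omega_N=\big(\mathbb EN(g)+\sqrt{K\tau}\big)/\sqrt n .$$
Always $\omega_N\ge\delta/2\ge n^{-1/2}$. For the sup-norm, $\omega_N\le4\omega$. For $\|\cdot\|_\tau$, Gaussian moments give $\mathbb E\|g\|_\tau\le\sqrt{K\tau}$, so $\omega_N\le\delta$.

### 6.1 Concentration tools

We use two published results. Given a filtration, $\mathbb E_j$ denotes conditional expectation at time $j$.

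**Fact A** (matrix Freedman inequality [19]). Let $S_j$ be symmetric $D\times D$ martingale differences with $\|S_j\|\le a$ and $\|\sum_j\mathbb E_{j-1}S_j^2\|\le v$ almost surely. Then
$$\mathbb P\Big(\Big\|\sum_jS_j\Big\|\ge x\Big)\le2D\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

**Fact B** (sub-Gaussian comparison). Suppose that a random vector $Z$ satisfies $\mathbb P(|\langle\beta,Z\rangle|>x)\le2e^{-x^2/2}$ for all unit vectors $\beta$ and all $x>0$. If $N$ is a norm with $N\le\sqrt K\|\cdot\|_2$, then
$$\mathbb P\big(N(Z)>C(\mathbb EN(g)+\sqrt{K\tau})\big)\le2e^{-\tau}.$$
This is the generic chaining tail bound combined with Talagrand's majorizing measure theorem [18], applied to the dual unit ball of $N$. See [20, Theorems 8.5.5 and 8.6.1].

Suppose that adapted vectors $y_j$ satisfy $\|y_j\|_2^2\le a$ and $\sum_j\mathbb E_{j-1}y_jy_j^\top\preceq I$. Since $(y_jy_j^\top)^2\preceq a\,y_jy_j^\top$, Fact A gives
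$$\mathbb P\Big(\Big\|\sum_j\big(y_jy_j^\top-\mathbb E_{j-1}y_jy_j^\top\big)\Big\|\ge x\Big)\le2De^{-x^2/(4a)},\qquad 0<x\le1. \tag{11}$$
In particular, with $y_j=u_j/\sqrt n$,
$$\mathbb P(\|G-I\|>\delta)\le2De^{-\tau}. \tag{12}$$

**Lemma 10.** *Let $y_1,\dots,y_n$ be adapted vectors with $\|y_j\|_2^2\le1/(4\tau)$ and $\sum_j\mathbb E_{j-1}y_jy_j^\top\preceq I$. With probability at least $1-ne^{-\tau}$,*
$$N\Big(\sum_j(y_j-\mathbb E_{j-1}y_j)\Big)\le C\sqrt n\,\omega_N .$$

**Proof.** Call the sum $S$, and let $\mathcal E=\{\sum_jy_jy_j^\top\preceq2I\}$. By (11), $\mathbb P(\mathcal E^c)\le2De^{-\tau}$.

Fix $\beta$ and put $x_j=\langle\beta,y_j-\mathbb E_{j-1}y_j\rangle$. As in Bercu and Touati [3], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give
$$\mathbb E\exp\Big(\langle\beta,S\rangle-\frac12\sum_j\big(x_j^2+\mathbb E_{j-1}x_j^2\big)\Big)\le1 .$$
We have $x_j^2+\mathbb E_{j-1}x_j^2\le2\langle\beta,y_j\rangle^2+3\,\mathbb E_{j-1}\langle\beta,y_j\rangle^2$. On $\mathcal E$, these terms sum to at most $7\|\beta\|_2^2$. Hence $\mathbb E[e^{\langle\beta,S\rangle}\mathbf 1_{\mathcal E}]\le e^{7\|\beta\|_2^2/2}$. By Chernoff's bound, Fact B applies to $S\mathbf 1_{\mathcal E}/\sqrt7$. Finally, $2D+2\le n$. ∎

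### 6.2 The contribution of the residual

This contribution is linear in $r$, so we assume $B=1$ in this subsection. The filtration is the one generated by $X_1,\dots,X_n$. Write $r_j=r(X_j)$ and
$$v=\frac1n\sum_jr_ju_j,\qquad v_j=v-\frac{r_ju_j}n,\qquad G_j=G-\frac{u_ju_j^\top}n .$$
Since $r$ is orthogonal to $M$, we have $\mathbb E[r_ju_j]=0$.

Let $R=G^{-1}$ if $\|G-I\|\le2\delta$, and $R=I$ otherwise. Define $R_j$ from $G_j$ by the same rule. These matrices are always positive definite, have norm at most $2$, and are within $4\delta$ of $I$. Set
$$f=Rv,\qquad f_j=R_jv_j,\qquad F=f-v,\qquad F_j=f_j-v_j .$$
The vectors $v$ and $v_j$ have Euclidean norm at most $\sqrt K$. So $f,f_j$ have sup-norm at most $2K$, and $F,F_j$ have sup-norm at most $K$.

We measure the size of the leave-one-out estimators by
$$m_j=\|f_j\|_\tau,\qquad\mu=\max_jm_j,\qquad\mu^*=\max_{0\le j\le n}(\mathbb E_j\mu^2)^{1/2}.$$
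Both $\mu$ and $\mu^*$ are at most $2K\le n$, and $\mathbb E\mu\le\mu^*$. The quantities $R_j,f_j,F_j,m_j$ do not depend on $X_j$.

Define
$$\Omega=\{\|G-I\|\le\delta\}\cap\bigcap_j\{|f_j(X_j)|\le3m_j\}.$$
By Markov's inequality in the variable $X_j$, the $j$-th event fails with probability at most $3^{-\tau}$. With (12), this gives
$$\mathbb P(\Omega^c)\le2ne^{-\tau}. \tag{13}$$

Finally, put
$$a_j=f_j(X_j)\mathbf 1\{|f_j(X_j)|\le3m_j\},\qquad q_j=\frac{u_j^\top R_ju_j}{n},\qquad h_j=\frac{q_j}{1+q_j}.$$
Always $|a_j|\le3m_j$ and $0\le h_j\le q_j\le2\Psi(X_j)/n$.

On $\Omega$, we have $R=G^{-1}$, $R_j=G_j^{-1}$ and $a_j=f_j(X_j)$. There, $G(f-f_j)=(r_j-a_j)u_j/n$ and $GR_ju_j=(1+q_j)u_j$. Consequently, on $\Omega$,
$$f-f_j=\frac{r_j-a_j}{n(1+q_j)}R_ju_j,\qquad r_j-f(X_j)=(1-h_j)(r_j-a_j). \tag{14}$$

Define, on the whole probability space,
$$T_j=r_j(R_j-I)u_j-\frac{q_jr_j+a_j}{1+q_j}R_ju_j,\qquad Q_j=F-F_j-\frac{T_j}{n}.$$
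For any $\beta$,
$$|\langle\beta,T_j\rangle|\le|\langle(R_j-I)\beta,u_j\rangle|+(\delta+3m_j)\,|\langle R_j\beta,u_j\rangle| .$$
Since $\|u_j\|_2\le\sqrt K$ and $\mathbb Eu_ju_j^\top=I$, it follows that
$$\|T_j\|_2\le6(\delta+m_j)\sqrt K,\qquad \mathbb E\big[\langle\beta,T_j\rangle^2\mid(X_i)_{i\ne j}\big]\le36(\delta+m_j)^2\|\beta\|_2^2. \tag{15}$$
In particular $\|T_j\|_\infty/n\le18K^2/n\le K$. By (14), $Q_j$ vanishes on $\Omega$. Therefore
$$\|Q_j\|_\infty\le3K\,\mathbf 1_{\Omega^c}. \tag{16}$$

**Lemma 11 (bias).** *We have*
$$\|\mathbb EF-b_n\|_\infty\le C(\delta+\mathbb E\mu)\,\frac{\Gamma+\sqrt K}{n}.$$

**Proof.** On $\Omega$, the equation $Gf=v$ reads $\sum_j(r_j-f(X_j))u_j=0$. By (14), the average
$$\frac1n\sum_j\big[r_j-f_j(X_j)-h_j(r_j-a_j)\big]u_j$$
thus vanishes on $\Omega$. Its sup-norm is always at most $6K^2\le n^2$, and its summands have the same expectation. We have $\mathbb E[r_1u_1]=0$ and, by independence,
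$$\mathbb E[f_1(X_1)u_1]=\mathbb E[u_1u_1^\top f_1]=\mathbb Ef_1=\mathbb EF_1 .$$
It follows that
$$\big\|\mathbb EF_1+\mathbb E[h_1(r_1-a_1)u_1]\big\|_\infty\le n^2\,\mathbb P(\Omega^c). \tag{17}$$

Next, $|q_1-\Psi(X_1)/n|\le4\delta\Psi(X_1)/n$ and $|h_1-q_1|\le q_1^2\le\delta\Psi(X_1)/n$. Hence
$$\Big|h_1(r_1-a_1)-\frac{\Psi(X_1)r_1}{n}\Big|\le6(\delta+m_1)\frac{\Psi(X_1)}n .$$
Multiply by $|\kappa(x,X_1)|$ and take expectations. Since $m_1$ is independent of $X_1$,
$$\big\|\mathbb E[h_1(r_1-a_1)u_1]+b_n\big\|_\infty\le6(\delta+\mathbb E\mu)\frac\Gamma n. \tag{18}$$

The second bound in (15) gives $\|\mathbb ET_1\|_2\le6(\delta+\mathbb E\mu)$. With (16),
$$\|\mathbb EF-\mathbb EF_1\|_\infty\le6(\delta+\mathbb E\mu)\frac{\sqrt K}n+3K\,\mathbb P(\Omega^c). \tag{19}$$
Add (17), (18) and (19), and note that $n^2\mathbb P(\Omega^c)\le2n^{-13}\le\delta/n$. ∎

**Lemma 12 (fluctuations).** *There is an event $\Omega'\subset\Omega$, of probability at least $1-n^5e^{-\tau}$, on which for both norms $N$,*
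$$N(v)\le C\omega_N,\qquad N(F-\mathbb EF)\le C\omega_N(\delta+\mu^*).$$

**Proof.** Since $K/n\le1/(4\tau)$, the first bound is Lemma 10 with $y_j=r_ju_j/\sqrt n$.

For the second, note that $(\mathbb E_j-\mathbb E_{j-1})F_j=0$. Thus
$$F-\mathbb EF=\frac1n\sum_j(\mathbb E_j-\mathbb E_{j-1})T_j+\sum_j(\mathbb E_j-\mathbb E_{j-1})Q_j. \tag{20}$$
By (13) and (16), the expected sup-norm of the last sum is at most $6nK\,\mathbb P(\Omega^c)\le n^3e^{-\tau}$. Outside an event of probability at most $n^4e^{-\tau}$, this sup-norm is therefore at most $1/n\le\omega_N\delta$.

Consider the predictable variables $\zeta_j=6\big(\delta+(\mathbb E_{j-1}\mu^2)^{1/2}\big)$. From (15), Jensen's inequality and the identity $\mathbb E_jm_j=\mathbb E_{j-1}m_j$, we get
$$\|\mathbb E_jT_j\|_2\le\zeta_j\sqrt K,\qquad\mathbb E_{j-1}\big[(\mathbb E_jT_j)(\mathbb E_jT_j)^\top\big]\preceq\zeta_j^2I .$$
For each fixed $z>0$, Lemma 10 thus applies to
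$$y_j=\frac{\mathbf 1\{\zeta_j\le z\}}{z\sqrt n}\,\mathbb E_jT_j .$$
Outside an event of probability at most $ne^{-\tau}$, the inequality $\max_j\zeta_j\le z$ then implies that the first term of (20) has $N$-norm at most $Cz\omega_N$.

Take a union bound over both norms and over $z=6\delta2^l$, $0\le l\le n$. One of these values lies between $6(\delta+\mu^*)$ and $12(\delta+\mu^*)$, and it is at least $\max_j\zeta_j$. This proves the second bound. Including $\Omega^c$, the excluded events have total probability at most $(n^4+2n(n+2)+2n)e^{-\tau}\le n^5e^{-\tau}$. ∎

It remains to remove $\mu^*$ from these bounds.

**Lemma 13.** *If $c_0$ is small enough, then with probability at least $1-e^{-2t}$ we have $\|G-I\|\le\delta$ and*
$$\|v\|_\infty\le C\omega,\qquad\|G^{-1}v-v-b_n\|_\infty\le C\varepsilon\Big(\omega+\frac\Gamma n\Big).$$

**Proof.** By Lemmas 11 and 12, on $\Omega'$ and for both norms,
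$$N(f-v-b_n)\le C\Big(\omega_N+\frac\Gamma n\Big)(\delta+\mu^*). \tag{21}$$
Take $N=\|\cdot\|_\tau$, for which $\omega_N\le\delta\le8\varepsilon$. Since $N(v)\le C\delta$ and $N(b_n)\le\Gamma/n$, we get $\|f\|_\tau\le C\varepsilon(1+\mu^*)$.

On $\Omega$, (14) also gives
$$\|f-f_j\|_\infty\le\frac{2K}n(1+3m_j)\le\frac{\delta+m_j}2,$$
so that $m_j\le2\|f\|_\tau+\delta$. Hence there is an absolute constant $C_1$ such that
$$\mu\le\gamma(1+\mu^*)\quad\text{on }\Omega',\qquad\text{where }\gamma=C_1\varepsilon. \tag{22}$$
Choose $c_0\le1/(2C_1)$, so that $\gamma\le1/2$.

Let $U=(\mu-2\gamma)_+$ and $U^*=\max_{0\le j\le n}(\mathbb E_jU^2)^{1/2}$. The conditional Minkowski inequality gives $\mu^*\le2\gamma+U^*$. By (22), $\mu\le2\gamma+U^*/2$ on $\Omega'$. Therefore, almost surely,
$$U\le\tfrac12U^*+n\mathbf 1_{\Omega'^c}.$$
Doob's $L_2$ inequality, applied to the martingale $\mathbb E_jU^2$, yields
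$$(\mathbb EU^{*4})^{1/4}\le\sqrt2\,(\mathbb EU^4)^{1/4}\le\frac1{\sqrt2}(\mathbb EU^{*4})^{1/4}+\sqrt2\,n\,\mathbb P(\Omega'^c)^{1/4}.$$
All these quantities are finite, so $\mathbb EU^{*4}\le(5n)^4\,\mathbb P(\Omega'^c)$. By Markov's inequality, $\mathbb P(U^*>1/n)\le625\,n^{13}e^{-\tau}$.

The event $\Omega'\cap\{U^*\le1/n\}$ thus has probability at least $1-n^{14}e^{-\tau}\ge1-e^{-2t}$. On it, $f=G^{-1}v$ and $\delta+\mu^*\le C\varepsilon$. Lemma 12 and (21), now with the sup-norm, conclude the proof. ∎

### 6.3 Proofs of Theorem 1 and of Propositions 3 and 6

**Proof of Theorem 1.** Let $\xi=n^{-1}\sum_j\eta_ju_j$, where $\eta_j=Y_j-s_*(X_j)$. We no longer normalize $B$, so that $Z_n=v+\xi$.

Condition on a design with $\|G-I\|\le\delta$. Let $J$ be either $I$ or $(G^{-1}-I)/(2\delta)$. In both cases $\|J\|\le1$. By (Asg) and $G\preceq2I$,
$$\mathbb E\big[e^{\langle\beta,J\xi\rangle}\mid X_1,\dots,X_n\big]\le e^{\sigma^2\|\beta\|_2^2/n}.$$
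By Fact B, with conditional probability at least $1-4e^{-\tau}$,
$$\|\xi\|_\infty\le C\sigma\omega,\qquad\|(G^{-1}-I)\xi\|_\infty\le C\varepsilon\sigma\omega. \tag{23}$$
By (2),
$$s_n-s_M-Z_n-b_n=(G^{-1}v-v-b_n)+(G^{-1}-I)\xi .$$
Lemma 13, rescaled by $B$, and (23) give (8). Then (7) follows from $\|b_n\|_\infty\le B\Gamma/n$. The estimator is unique because $G$ is invertible. The failure probability is at most $e^{-2t}+4e^{-\tau}\le e^{-t}$. ∎

**Proof of Proposition 3.** We may assume $\sigma>0$. Let $\lambda=\sigma\sqrt{n/(Kt)}$. Let $\eta_j'$ be $\eta_j\mathbf 1\{|\eta_j|\le\lambda\}$ minus its conditional mean given $X_j$, and let $\eta_j''=\eta_j-\eta_j'$.

Conditionally on a design as above, the vectors $y_j=\eta_j'Ju_j/(16\sigma\sqrt n)$ are independent and centered. They satisfy $\|y_j\|_2^2\le1/(64t)=1/(4\tau)$, and the sum of their covariances is at most $JGJ^\top/256\preceq I$. Lemma 10 gives (23) for the part of $\xi$ formed with the $\eta_j'$, with failure probability at most $2ne^{-\tau}$.

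The part formed with the $\eta_j''$ contributes at most $\Xi=(2K/n)\sum_j|\eta_j''|$ to each of the three norms. Finally, $\mathbb E|\eta_j''|\le2\,\mathbb E[|\eta|\mathbf 1\{|\eta|>\lambda\}]$. ∎

**Proof of Proposition 6.** Translation by $a$ acts on $M$ through an orthogonal matrix $O_a$, and $\varphi(x+a)=O_a\varphi(x)$. Hence $\Psi\equiv D$, and $b_n=0$ because $r\perp M$.

In the proof of Theorem 1, $\Gamma$ is used only to bound $b_n$ and $\mathbb EF-b_n$. It is therefore enough to show that $\mathbb EF=0$. Consider the bounded linear map
$$\mathcal L:L_2(P^X)\to M,\qquad \mathcal Lh=\mathbb E\Big[R\,\frac1n\sum_jh(X_j)u_j\Big].$$
Translating the whole design by $a$ preserves its law and turns $R$ into $O_aRO_a^\top$. So $\mathcal L$ commutes with translations and is a Fourier multiplier. Its range lies in $M$, hence it vanishes on $M^\perp$. Thus $\mathbb EF=\mathbb Ef=\mathcal Lr=0$. ∎

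### 6.4 Proof of Theorem 7

(i) By (12), $\|G-I\|\le\delta$ with probability at least $1/2$. Given such a design, $s_n-s_M$ is a centered Gaussian vector with covariance $\sigma^2G^{-1}/n\succeq\sigma^2I/(2n)$. By Anderson's inequality, its sup-norm stochastically dominates $\sigma\|g\|_\infty/\sqrt{2n}$.

The variable $\|g\|_\infty$ is at least the absolute value of an $N(0,K)$ variable. Since $t\ge\ln1000$, this gives $\mathbb P(\|g\|_\infty\ge\sqrt{Kt})\ge4e^{-t}$. It also gives $K\le\pi W^2/2$. The Gaussian Poincaré inequality yields $\operatorname{Var}\|g\|_\infty\le K$, and the Paley–Zygmund inequality then gives $\mathbb P(\|g\|_\infty\ge W/2)\ge1/11\ge4e^{-t}$. We conclude with $\max\{W/2,\sqrt{Kt}\}\ge(W+\sqrt{Kt})/3$ and $3\sqrt2<5$.

(ii) Let $\mathcal X$ consist of a point $o$ and of $D-1$ cells $I_j=\{(j,-1),(j,1)\}$. Put $w=H^2/(1+H^2)\in[1/2,1)$. Give mass $1-w$ to $o$, mass $p_1=w/2$ to $I_1$, and mass $p_j=w/(2D-4)$ to each other cell. Within a cell, the two points have equal mass. Define
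$$\varphi_j=\frac{\mathbf 1_{I_j}}{\sqrt{p_j}}\quad(j<D),\qquad\varphi_D(j,z)=\frac z{\sqrt{2w}},\qquad\varphi_D(o)=\frac H{\sqrt{2w}} .$$
This family is orthonormal, because $(1-w)H^2=w$. Let $M$ be its span. We have $K\le4D$ and $\sum_k|\varphi_k|\le3\sqrt D$, so the basis is localized with constant $3$.

The first $D-1$ functions contribute at most $K$ to $\Gamma$. The last contributes at most $\|\varphi_D\|_\infty\|\Psi\|_2\le H\sqrt{KD}$. Thus $\Gamma\le6HD$.

Set $s_*(o)=0$, $s_*(1,z)=z$, and $s_*(j,z)=-z$ for $j\ge2$. This function is orthogonal to $\varphi_j$ for $j<D$ by symmetry. It is orthogonal to $\varphi_D$ because $p_1=\sum_{j\ge2}p_j$. So $s_M=0$. On $I_j$ we have $\Psi=1/p_j+1/(2w)$, whence
$$\int\varphi_D\,\Psi\,s_*\,dP^X=\frac{1-(D-2)}{\sqrt{2w}},\qquad b_n(o)=\frac{H(D-3)}{2wn}\ge\frac{HD}{4n}.$$
In particular, $\Gamma\ge HD/4$.

Write $\theta=HD/n$ and take $t=\ln n$. The hypotheses and (6) give $\omega\le Cc_1\theta$, $\varepsilon\le C\theta\le Cc_1$ and $\rho\le C\theta$. For $c_1$ small enough, Theorem 1 applies. By (8), with probability at least $1-1/n$,
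$$\|s_n-s_M\|_\infty\ge\|b_n\|_\infty-\|Z_n\|_\infty-C_0\varepsilon\rho\ge\theta/4-Cc_1\theta\ge\theta/8 .$$

(iii) The first cell is empty with probability $(1-1/D)^n\ge e^{-2n/D}>e^{-t}$. The value of a minimizer on that cell is then arbitrary. ∎
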